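\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\alt}{\operatorname{alt}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Second-order large deviations for networks of infinite-server queues in a Markovian environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent If the arrival rates of an infinite-server system modulated by a finite Markov chain are multiplied by $n$, then the probability of an unusual number of jobs at time $t$ decays like $e^{-nI}$. In the known exact asymptotics for single queues, the remaining factor is a power of $n$. We show that for networks this factor can be
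\[
\exp\big(-(\Gamma/2+o(1))\,n^{1/3}(\log n)^{2/3}\big)
\]
with $\Gamma>0$. This happens for an open set of two-station networks, and no network has a correction of larger order. We identify $\Gamma$ as an explicit integral along an optimal control. The formula holds for every network in which the chain selects between two sets of rates. It holds for more sets if three of them are almost never optimal at the same time. The results extend to Laplace integrals of smooth randomly switched differential equations. When the chain is sped up by $n^{\alpha}$, a formula of the same form holds for $\alpha<1/3$. For $1/3<\alpha<1$ the correction to the exponent is of order $n^{\alpha}$, unless the averaged environment is optimal.
\end{abstract}

\section{Introduction}
The number of jobs in a modulated infinite-server queue is a Poisson variable whose parameter is chosen by the environment. Jansen, Mandjes, De Turck and Wittevrongel \cite{JMDW} derived a large deviations principle (LDP) from this fact. If the environment is not scaled, their rate function depends only on the set of \emph{attainable parameters}. On the exponential scale, the environment produces the most favorable parameter for free.

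The LDP therefore does not tell us how hard it is to attain an extreme parameter, or what the environment does during a rare event. For the two classical single-queue models these questions were answered in \cite{BDM}. The environment follows one path with a few jumps, and this costs a power of $n$. We will see that networks can behave differently. Their best environment may be a mixture of two regimes, which no trajectory of a Markov chain realizes. The chain then has to imitate the mixture by jumping very often.

\emph{Model.} We consider a network of infinite-server stations with an irreducible background chain on a finite state space. The states are grouped into regimes, and the current regime fixes all arrival, service and routing rates. The arrival rates are multiplied by $n$. The event $\cA_n$ of interest is that the numbers of jobs in given groups of stations at time $t$, divided by $n$, lie in given intervals. Its decay rate $I$, assumed finite, is the value of an optimal control problem in which regimes may be mixed.

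\emph{Main result.} Suppose that the chain is not scaled and that there are two regimes. Then, for every network,
\begin{equation}\label{eq:intro}
\log\PP(\cA_n)=-nI-\Big(\frac{\Gamma}{2}+o(1)\Big)\,n^{1/3}(\log n)^{2/3}.
\end{equation}
The constant $\Gamma\geq0$ is given in \eqref{eq:Gamma}. It is an integral of Lie brackets over the times at which an optimal control mixes the regimes, minimized over all optimal controls. We do not assume that the optimal control is unique, piecewise continuous or nondegenerate. With more regimes, \eqref{eq:intro} holds if a minimizing control has no triple ties (Definition~\ref{def:mixing}). Without this condition, \eqref{eq:intro} remains true as an upper bound, and the correction is still $O(n^{1/3}(\log n)^{2/3})$.

The scale comes from a balance between two costs. Imitating a mixture with $k$ jumps misses the optimal parameter by about $k^{-2}$, which costs $n/k^{2}$ in the exponent. Making $k$ well-timed jumps costs about $k\log k$.

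\emph{Literature.} The mixed Poisson representation is used in \cite{DAuria}. Logarithmic tail asymptotics for a single Markov-modulated queue were found in \cite{BDKM} for modulated work rates (Model~I) and in \cite{BM} for modulated service requirements (Model~II). The LDP of \cite{JMDW} covers both kinds of modulation at once. The closest earlier result is that of Blom, De Turck and Mandjes \cite{BDM}. For Models I and II, under a regularity condition, they obtain the prefactor $n^{-(D+1)/2}$, where $D$ is the number of jumps of the optimal path. For networks, diffusion limits are derived in \cite{JMDWnet}. Rare events in modulated linear fluid networks are studied in \cite{BCKM}, up to unspecified subexponential factors.

The Poisson parameter of a network solves a randomly switched differential equation. The support of such a process is described by a control system \cite{BLMZ}, and the local behavior of invariant densities has been studied in dimensions one and two \cite{BHM,BHLM}. We do not know of an earlier result on the effect of singular optimal controls on the law near the edge of its support.

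Several ideas below come from other areas. The maximum principle, the brackets that govern singular arcs and the integration by parts in Lemma~\ref{lem:second} are classical in control theory \cite{AS,Goh,Kelley}. Controls with a small cost per switch are studied in \cite{CGPT}, with chattering as the main motivation. The competition between the number of corners of a sawtooth function and its $L^2$ norm, and the resulting integral of a cube root, are known from the theory of microstructures \cite{Muller,AM}. A cost of $\log k$ per forced jump also appears in small deviations of L\'evy processes \cite{AD}. Matching iterated integrals by a convexity argument is the idea behind cubature \cite{LV}.

\emph{Contributions.} We prove \eqref{eq:intro} as a consequence of a theorem on Laplace integrals of smooth, possibly nonlinear, switched systems. The main difficulty is to bound from below the loss caused by a limited number of jumps, when nothing is known about the second variation at the optimum. We do this by comparing each path with a smoothed copy of itself.

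Under the condition on triple ties, the theorem also gives the logarithmic asymptotics of the probability of coming within $\varepsilon$ of an extreme attainable parameter when $\Gamma>0$. If the minimizing control is unique and all transition rates are positive, it gives the number and location of the jumps during the rare event. We solve a two-station example in which the correction changes from polynomial to stretched exponential at $t=\log4$. For the single queue of \cite{JMDW} with a Markov background and positive rates, we find the largest attainable parameter and show that the correction to the upper tail is always polynomially bounded. Finally, we identify $\alpha=1/3$ as a critical exponent for a chain sped up by $n^{\alpha}$.

\emph{Organization.} Section~\ref{sec:model} sets up the model and the control problem. Section~\ref{sec:main} contains the main theorem and its proof. Examples without and with scaling of the chain follow in Sections~\ref{sec:unscaled} and~\ref{sec:scaled}, and Section~\ref{sec:discussion} lists what remains open. The appendices treat the number of jobs (Section~\ref{app:jobs}), the comparison of controls (Section~\ref{app:controls}) and the background chain (Section~\ref{app:chain}).

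\section{Model and problem description}\label{sec:model}
Let $J$ be an irreducible continuous-time Markov chain on a finite set $\cE$, with transition rates $q_{ee'}$ and any initial distribution. The set $\cE$ is partitioned into $d\geq2$ non-empty classes, called \emph{regimes}. Allowing several states per regime accommodates phase-type regime durations. We fix $t>0$ and $\alpha\in[0,1)$ and put $J_n(s)=J(n^{\alpha}s)$. The unscaled case is $\alpha=0$.

The network has $L$ stations and starts empty. While $J_n$ is in regime $i$, jobs arrive at station $l$ at Poisson rate $n\lambda_i(l)$. Each job at station $l$ independently moves to station $k$ at rate $\mu_i(l,k)$ and leaves at rate $\mu_i(l,0)$. Define vector fields on $\R^L$ by
\[
F_i(x)_l=\lambda_i(l)+\sum_{k=1}^{L}x_k\mu_i(k,l)-x_l\sum_{k=0}^{L}\mu_i(l,k).
\]

A \emph{control} is a measurable map $u$ from $[0,t]$ to the probability vectors on $\{1,\dots,d\}$. With the weak topology of $L^2$, the set $\cU$ of controls is compact and metrizable. A \emph{path} is a control with finitely many constant pieces, each of which uses a single regime. A trajectory of $J_n$ defines a path, which we denote by the same symbol. Write $F(u)=\sum_iu_iF_i$, let $x_u$ solve
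\[
\dot x_u(s)=F(u(s))(x_u(s)),\qquad x_u(0)=0,
\]
and put $\phi_t(u)=x_u(t)$. Given $J_n$, the vector $M_n(t)$ of job counts has independent Poisson coordinates with mean vector $n\phi_t(J_n)$. The set $\phi_t(\cU)$ plays the role of the set of attainable parameters in \cite{JMDW}.

Let $G_1,\dots,G_r$ be disjoint sets of stations and let $A_1,\dots,A_r\subset[0,\infty)$ be closed intervals of positive, possibly infinite, length. We study
\[
\cA_n=\Big\{\frac1n\sum_{l\in G_k}M_{n,l}(t)\in A_k\ \text{ for }k=1,\dots,r\Big\}.
\]
With the Poisson rate function $\ell(z;a)=z-a+a\log(a/z)$, put
\[
U(x)=\sum_{k=1}^{r}\inf_{a\in A_k}\ell\Big(\sum_{l\in G_k}x_l\,;a\Big),\qquad I=\min_{u\in\cU}U(\phi_t(u)).
\]
We assume that $I<\infty$. After a modification that leaves $\min\{U,I+1\}$ unchanged, $U$ is a $C^1$ function on $\R^L$ (Section~\ref{app:jobs}). Define the \emph{loss} of a control and the corresponding Laplace integral by
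\[
\Delta(u)=U(\phi_t(u))-I\geq0,\qquad Z_n=\EE\,e^{-n\Delta(J_n)}.
\]
A control is \emph{optimal} if its loss is zero. Lemma~\ref{lem:poisson} shows that
\begin{equation}\label{eq:reduction}
\log\PP(\cA_n)=-nI+\log Z_n+O(\log n).
\end{equation}

Our problem is to determine $\log Z_n$. The special form of $F_i$ and $U$ plays no part in this. By a \emph{switched system} we mean arbitrary $C^\infty$ vector fields $F_1,\dots,F_d$ on $\R^L$ with bounded first derivatives, together with an arbitrary $U\in C^1(\R^L)$. The definitions of $\phi_t$, $I$, $\Delta$ and $Z_n$ apply to any switched system.

We use the two scales
\[
\omega_n=n^{1/3}(\log n)^{2/3},\qquad N=N_n=(n/\log n)^{1/3},
\]
which satisfy $\omega_n=N\log n=n/N^2$. Vector fields are identified with first-order differential operators, and $[X,X']=XX'-X'X$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. We write $q$ for the largest total jump rate of $J$.

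\section{Second-order large deviations}\label{sec:main}
Throughout this section we fix a switched system. Except in Lemma~\ref{lem:structure}(a,b) and Proposition~\ref{pr:loss}, which do not involve the chain, we assume that $\alpha<1/3$. We first define the constant $\Gamma$.

For a control $u$, let $\Phi_u(s,x)$ be the position at time $t$ of the controlled solution that starts from $x$ at time $s$. For a vector field $X$, put
\[
p_u(s)=-\nabla U(\phi_t(u))^{\top}\partial_x\Phi_u(s,x_u(s)),\qquad \langle X\rangle(s)=p_u(s)\,X(x_u(s)).
\]
Thus $p_u$ is the usual costate. We need the Lipschitz functions
\[
h_i=\langle F_i\rangle,\qquad \chi_{ij}=\langle[F_i,[F_j,F_i]]\rangle.
\]
At almost every time, an optimal control uses only regimes for which $h_i$ is maximal (Lemma~\ref{lem:first}).

\begin{definition}\label{def:mixing}
Let $u$ be optimal and $i\neq j$. The \emph{mixing set} $S_{ij}(u)$ is the interior of the set of $s\in(0,t)$ at which
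\[
h_i=h_j,\qquad h_i>h_k\ \text{ for all }k\notin\{i,j\},\qquad \chi_{ij}>0,\qquad\chi_{ji}>0.
\]
The union of the mixing sets is denoted by $S(u)$. We say that $u$ has \emph{no triple ties} if, at almost every time, at most two of $h_1,\dots,h_d$ are maximal.
\end{definition}

The mixing sets record where the chain must oscillate. The next definition measures how expensive one oscillation is. A \emph{walk} is a finite sequence of states in which every step has a positive transition rate. A closed walk is read cyclically.

\begin{definition}\label{def:price}
Fix $i\neq j$. A state has weight $1-3\alpha$ if it belongs to regime $i$ or $j$, and weight $3-3\alpha$ otherwise. The weight of a walk is the sum of the weights of its entries. Its \emph{alternations} are the changes of regime that remain when all entries outside regimes $i$ and $j$ are deleted. The \emph{price} $\gamma_{ij}$ is the minimum of weight divided by number of alternations, over all closed walks that visit both regimes.
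\end{definition}

The minimum exists. Indeed, a closed walk with more than $2|\cE|$ entries repeats a pair (state, last of the two regimes visited), so it splits into two closed walks whose weights and alternations add up. If all transition rates are positive, then $\gamma_{ij}=1-3\alpha$.

The second-order term will be governed by
\begin{equation}\label{eq:Gamma}
\Gamma(u)=\sum_{i<j}\int_{S_{ij}(u)}\frac{(\gamma_{ij}\chi_{ij}\chi_{ji})^{2/3}}{\chi_{ij}+\chi_{ji}}\,\dd s,\qquad \Gamma=\min_{u\text{ optimal}}\Gamma(u).
\end{equation}

Two preparatory results are needed. Given an optimal $u$, call an interval an \emph{$(i,j)$-interval} if $\max\{h_i,h_j\}>h_k$ on it for all $k\notin\{i,j\}$. On such an interval $u_i+u_j=1$ almost everywhere, and we write
\[
w=u_i,\qquad \sigma=h_i-h_j,\qquad \beta=\chi_{ij}+\chi_{ji},\qquad g=\beta w^2(1-w)^2.
\]
Since $\frac{\dd}{\dd s}\langle X\rangle=\langle[F(u),X]\rangle$ by Lemma~\ref{lem:first}, we have
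\begin{equation}\label{eq:sigma}
\dot\sigma=\langle[F_j,F_i]\rangle,\qquad \ddot\sigma=w\chi_{ij}-(1-w)\chi_{ji}=\beta w-\chi_{ji}\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:structure}
Let $u$ be optimal.
\begin{enumerate}
\item[(a)] On $S_{ij}(u)$ we have $w=\chi_{ji}/\beta\in(0,1)$ almost everywhere, so that $g=\chi_{ij}^2\chi_{ji}^2/\beta^3$.
\item[(b)] On an $(i,j)$-interval, $\ddot\sigma=0$ almost everywhere on $\{0<w<1\}$, and $g\leq0$ almost everywhere outside $S_{ij}(u)$.
\item[(c)] If optimal controls $u_m$ converge to $u$, then $\liminf\Gamma(u_m)\geq\Gamma(u)$. For networks this remains true if $u_m$ is optimal for rates that converge to the given ones. In particular, the minimum in \eqref{eq:Gamma} is attained.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:sigma}, because $\sigma$ vanishes on the open set $S_{ij}(u)$.

Consider an $(i,j)$-interval on which $\chi_{ij},\chi_{ji}>0$. Where $\sigma>0$ we have $w=1$ and $\ddot\sigma>0$. Where $\sigma<0$ we have $w=0$ and $\ddot\sigma<0$. So $\sigma$ cannot leave zero and return to it, and its zeros in this interval form a connected set.

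Almost everywhere on $\{0<w<1\}$ we have $\sigma=0$, hence $\dot\sigma=0$ and $\ddot\sigma=0$. At such a point $\chi_{ji}=w\beta$ and $\chi_{ij}=(1-w)\beta$, and both are positive if $g>0$. By the previous paragraph, all but countably many of these points with $g>0$ lie in $S_{ij}(u)$. This proves (b).

For (c), take compact intervals $K$ and $K'\subset S_{ij}(u)$ with $K$ in the interior of $K'$. The functions $h_k$, $\chi_{ij}$ and $\chi_{ji}$ of $u_m$ converge uniformly to those of $u$. For large $m$, the interval $K'$ is therefore an $(i,j)$-interval for $u_m$ on which $\chi_{ij},\chi_{ji}>0$. The function $\sigma$ of $u_m$ has a zero in each component of $K'\setminus K$ for large $m$. Otherwise $u_{m,i}$ would be identically $0$ or $1$ there, which contradicts weak convergence to $w$. Hence $K\subset S_{ij}(u_m)$ for large $m$. Exhausting $S(u)$ by such intervals proves (c).
\end{proof}

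From now on we use the locally Lipschitz version of $w$ on $S_{ij}(u)$ given by (a). The integrand in \eqref{eq:Gamma} equals $(\gamma_{ij}^2g)^{1/3}$.

The next proposition is the key estimate. It gives the sharp trade-off between the loss of a path and its number of alternations, and it requires no rate of convergence of the paths. For a path $f$ and an interval $K\subset S_{ij}(u)$, let $\alt_K(f)$ be the number of alternations of $f$ between $i$ and $j$ during $K$.

\begin{proposition}\label{pr:loss}
Let $f_n$ be paths that converge to an optimal control $u$. Let $K$ range over finitely many disjoint compact intervals, each contained in some $S_{ij}(u)$, and let $\theta_K>0$.
\begin{enumerate}
\item[(a)] For large $n$, the time in $K$ that $f_n$ spends outside regimes $i$ and $j$ is at most $C\Delta(f_n)$.
\item[(b)] We have
\[
\liminf_{n\to\infty}\Big[N^2\Delta(f_n)+\frac1{3N}\sum_K\theta_K\alt_K(f_n)\Big]\geq\frac12\sum_K\int_K(\theta_K^2g)^{1/3}\,\dd s.
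\]
\end{enumerate}
The same holds along subsequences.
\end{proposition}
\begin{proof}
Let $T_n$ be the time in (a), summed over all $K$. Then $T_n\to0$, because $f_n\to u$. On each $K$, replace every stay in another regime by whichever of $i$ and $j$ was used last. An initial stay is replaced by the one that is used first. The resulting paths $\tilde f_n$ converge to $u$ and switch $\alt_K(f_n)$ times inside $K$. Since $h_i=h_j\geq h_k+c$ on $K$, Lemma~\ref{lem:first} gives
\[
\Delta(f_n)-\Delta(\tilde f_n)\geq cT_n
\]
for large $n$. This proves (a), and shows that we may assume $f_n=\tilde f_n$ in (b).

We now smooth $f_n$. Fix $R\geq1$ and put $\delta=R/N$. On $K$, let $w_n$ be the indicator that $f_n$ uses regime $i$, and let $v_n$ solve
\[
v_n-\delta^2\ddot v_n=w_n,\qquad \dot v_n=0\text{ at both ends of }K.
\]
Explicitly, $v_n$ is obtained by extending $w_n$ to $\R$ by repeated reflection and convolving with $(2\delta)^{-1}e^{-|s|/\delta}$. Hence $0\leq v_n\leq1$ and $|\dot v_n|\leq1/\delta$. Put $Y_n=\delta^2v_n$ and $y_n=\dot Y_n$. Then $\dot y_n=v_n-w_n$ and $|y_n|\leq\delta$, so $v_n\to w$ weakly.

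Compare $f_n$ with the control that gives weights $v_n$ and $1-v_n$ to $i$ and $j$ on each $K$, and equals $f_n$ elsewhere. This control has nonnegative loss. On $K$ we have $\dot\sigma=0$ and $\chi_{ji}=\beta w$. Lemma~\ref{lem:second} therefore yields
\[
\Delta(f_n)\geq\sum_K\int_K\beta\Big[(w_n-w)Y_n-\frac12y_n^2\Big]\dd s+o(N^{-2}).
\]
Write $w_n-w=(v_n-w)-\dot y_n$. Weak convergence and an integration by parts give, respectively,
\begin{align*}
\int_K\beta(v_n-w)Y_n\,\dd s&=\delta^2\int_K\beta(v_n-w)^2\,\dd s+o(\delta^2),\\
-\int_K\beta\dot y_nY_n\,\dd s&=\int_K\beta y_n^2\,\dd s+O(\delta^3).
\end{align*}
Consequently,
\begin{equation}\label{eq:coercive}
N^2\Delta(f_n)\geq\sum_K\int_K\beta\Big[R^2(v_n-w)^2+\frac12(Ny_n)^2\Big]\dd s+o(1).
\end{equation}

Next we show that $y_n$ can stay small only if $f_n$ switches often. On $K$ define
\[
m=\frac12(\theta_K^2g)^{1/3},\qquad \Psi(s,z)=\int_0^z\Big(m(s)-\frac12\beta(s)\xi^2\Big)_{+}\dd\xi.
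\]
The function $\Psi$ is Lipschitz in $s$, uniformly in $z$, and
\[
|\Psi|\leq\frac23m\sqrt{2m/\beta}=\frac{\theta_K}{3}w(1-w).
\]
Consider
\[
V_n(s)=\frac{\Psi(s,Ny_n(s))}{N\,(w(s)-w_n(s))}.
\]
As $w$ stays away from $0$ and $1$ on $K$, we have $V_n=O(1/N)$. At a switch, $V_n$ jumps by at most $|\Psi|/(Nw(1-w))\leq\theta_K/(3N)$. Between switches,
\begin{align*}
\dot V_n&=\Big(m-\frac12\beta(Ny_n)^2\Big)_{+}\,\frac{v_n-w_n}{w-w_n}+O(1/N)\\
&\geq m-\frac12\beta(Ny_n)^2-C|v_n-w|+O(1/N),
\end{align*}
where $C$ does not depend on $R$. Integrating over $K$, we obtain
\[
\frac{\theta_K\alt_K(f_n)}{3N}\geq\int_K\Big[m-\frac12\beta(Ny_n)^2-C|v_n-w|\Big]\dd s+O(1/N).
\]
Add this to \eqref{eq:coercive} and use $\beta R^2z^2-C|z|\geq-C^2/(4\beta R^2)$. Letting first $n\to\infty$ and then $R\to\infty$ proves (b).
\end{proof}

We can now prove the main theorem. For the upper bound we charge every jump of the chain according to the length of the preceding sojourn. For the lower bound we construct a sufficiently large family of nearly optimal trajectories.

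\begin{theorem}\label{thm:main}
Let $0\leq\alpha<1/3$. For every switched system,
\begin{equation}\label{eq:general}
-\infty<\liminf_{n\to\infty}\frac{\log Z_n}{\omega_n}\leq\limsup_{n\to\infty}\frac{\log Z_n}{\omega_n}\leq-\frac{\Gamma}{2}.
\end{equation}
Suppose that the minimum in \eqref{eq:Gamma} is attained by a control with no triple ties, which is automatic if $d=2$. Then $\log Z_n/\omega_n\to-\Gamma/2$. For a network as in Section~\ref{sec:model}, this means that
\[
\log\PP(\cA_n)=-nI-\Big(\frac\Gamma2+o(1)\Big)\,n^{1/3}(\log n)^{2/3}.
\]
\end{theorem}
\begin{proof}
The first inequality in \eqref{eq:general} follows from Corollary~\ref{co:crude}, and the statement on networks follows from \eqref{eq:reduction}. It remains to prove the two sharp bounds.

\emph{Upper bound.} Call a sojourn of $J_n$ \emph{short} if it lasts at most $\epsilon_n=(\log n)^2/n$. Charge $3-3\alpha$ for each jump in $(0,t]$ that ends a short sojourn, and $1-3\alpha$ for each other jump. Let $\cC_n$ be the total charge, and define the energy of a trajectory by
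\[
\cH_n=N^2\Delta+\frac{\cC_n}{3N},\qquad\text{so that}\qquad\omega_n\cH_n=n\Delta+\frac13\cC_n\log n.
\]
The probability that exactly $k_1$ long and $k_2$ short sojourns end in $(0,t]$ is at most
\[
(2qn^{\alpha})^{k_1+k_2}\,\epsilon_n^{k_2}\,\frac{t^{k_1}}{k_1!}.
\]
Here the power of $2$ bounds the number of orders in which long and short sojourns can occur. For $\eta\in(0,1)$ and large $n$, it follows that
\[
\EE\,n^{(1-\eta)\cC_n/3}\leq\sum_{k_1,k_2\geq0}\frac{(2qtn^{1/3})^{k_1}}{k_1!}\Big(\frac{2q(\log n)^2}{n^{\eta(1-\alpha)}}\Big)^{k_2}\leq2e^{2qtn^{1/3}}=e^{o(\omega_n)}.
\]
We also have $e^{-n\Delta}\leq e^{-(1-\eta)\omega_n\cH_n}n^{(1-\eta)\cC_n/3}$. Since $\eta$ is arbitrary, we get
\begin{equation}\label{eq:energytail}
\EE\big[e^{-n\Delta(J_n)};\ \cH_n(J_n)\geq z\big]\leq e^{-(z+o(1))\omega_n}\qquad\text{for every }z\in\R.
\end{equation}

It now suffices to show that $\liminf\cH_n(f_n)\geq\Gamma/2$ for every sequence of possible trajectories $f_n$. Passing to a subsequence, we may assume that the energies converge to a finite limit and that $f_n\to u$. Then $\Delta(f_n)=O(N^{-2})$, so $u$ is optimal.

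Let $K\subset S_{ij}(u)$ be a compact interval. The sojourns contained in $K$ form a walk, which can be closed by adding at most $|\cE|$ entries. Its weight is therefore at least $\gamma_{ij}\alt_K(f_n)-C$. By Proposition~\ref{pr:loss}(a), the number of long sojourns in $K$ outside regimes $i$ and $j$ is at most
\[
CN^{-2}/\epsilon_n=CN/\log n.
\]
Every other sojourn is charged at least its weight. So the total charge in $K$ is at least $\gamma_{ij}\alt_K(f_n)-o(N)$. Apply Proposition~\ref{pr:loss}(b) with $\theta_K=\gamma_{ij}$ and exhaust $S(u)$ by intervals. This gives
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\cH_n(f_n)\geq\Gamma(u)/2\geq\Gamma/2,
\end{equation}
which completes the proof of \eqref{eq:general}.

\emph{Lower bound: the paths.} Let $u$ be optimal, with no triple ties and $\Gamma(u)=\Gamma$. Fix $\eta\in(0,1)$. In terms of the form $C\eta$ below, $C$ does not depend on $\eta$. Almost every time has a neighborhood that is an $(i,j)$-interval for some pair. We can therefore divide $[0,t]$ into finitely many intervals, with disjoint interiors, of three types:
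\begin{enumerate}
\item compact intervals inside the mixing sets, which cover $S(u)$ up to a set of measure at most $\eta^3$;
\item further compact $(i,j)$-intervals;
\item remaining intervals, of total length at most $\eta$.
\end{enumerate}
On the intervals of type 3, replace $u$ by the path from Lemma~\ref{lem:cubature} with $\tau=1/N$. It has at most $C\eta N+O(1)$ pieces. The resulting control $u_n$ satisfies $u_n\to u$ and $\Delta(u_n)\leq C\eta N^{-2}$.

Put $\rho=(g/\gamma_{ij})^{1/3}$ on intervals of type 1, and $\rho=\eta$ on intervals of type 2. Cut each such interval $K$ into $\lceil\frac N2\int_K\rho\rceil$ cells of equal $\rho$-measure. The cell containing $s$ has length $(2+o(1))/(N\rho(s))$, uniformly in $s$. We obtain a path $f_n$ from $u_n$ by using regime $i$ on one subinterval of each cell, called its \emph{block}, and regime $j$ on the rest of the cell.

To specify the blocks, define $y$ and $Y$ on $K$ by $\dot y=f_{n,i}-w$ and $\dot Y=y$, with $y=Y=0$ at the left end. For a cell $[s_0,s_1]$ of length $\tau$, whose block has length $l$ and midpoint $\bar s$, we have
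\begin{equation}\label{eq:cell}
\begin{aligned}
y(s_1)-y(s_0)&=l-\int_{s_0}^{s_1}w\,\dd s,\\
Y(s_1)-Y(s_0)-\tau y(s_0)&=l\,(s_1-\bar s)-\int_{s_0}^{s_1}(s_1-s)\,w\,\dd s.
\end{aligned}
\end{equation}
On an interval of type 2, we require $y=Y=0$ at all cell ends. The block then has the same mass and barycenter as $w$. It fits in the cell because $0\leq w\leq1$.

On an interval of type 1, put $\epsilon=1/\log n$. We allow all choices of blocks for which
\[
|y|\leq\epsilon/N\quad\text{and}\quad|Y|\leq\epsilon/N^2\quad\text{at all cell ends,}
\]
and $y=Y=0$ at the right end of $K$. For any such end values, \eqref{eq:cell} has a unique solution. It satisfies $l=\tau(w(s_0)+o(1))$ and $\bar s=s_0+\tau(\frac12+o(1))$. So the block fits in the cell, and the three pieces of the cell have length at least $c/N$.

Consider a cell of type 1 other than the last one of its interval, and fix the earlier blocks. By \eqref{eq:cell}, the length $l$ ranges over an interval of length $2\epsilon/N$. For each $l$, the midpoint ranges over an interval of length $2\epsilon/(N^2l)$. Hence
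\begin{equation}\label{eq:area}
\text{the allowed pairs of block endpoints have area at least }c\,(\epsilon/N)^2.
\end{equation}
The block in the last cell is determined by the earlier ones.

\emph{Lower bound: the loss.} For any sequence of allowed paths, Lemma~\ref{lem:second} and \eqref{eq:sigma} give
\[
\Delta(f_n)=\Delta(u_n)+\sum_K\int_K\Big[\frac12\beta y^2-\ddot\sigma\,Y\Big]\dd s+o(N^{-2}),
\]
where the sum is over types 1 and 2. Let $s$ be a Lebesgue point of $w$. On the cell containing $s$, rescaled to unit length, $y/\tau$ converges uniformly to a sawtooth between $\pm\frac12w(s)(1-w(s))$. The average of $(Ny)^2$ over this cell therefore converges to $w^2(1-w)^2/(3\rho^2)$. If $w(s)\in\{0,1\}$, then also $N^2Y(s)\to0$. At almost every other $s$ we have $\ddot\sigma(s)=0$, by Lemma~\ref{lem:structure}(b). Dominated convergence now gives
\[
N^2\Delta(f_n)\leq C\eta+\sum_K\int_K\frac{g}{6\rho^2}\,\dd s+o(1).
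\]
On type 1 the integrand equals $\frac16(\gamma_{ij}^2g)^{1/3}$. On type 2 it is at most $C\eta^{-2}$, and by Lemma~\ref{lem:structure}(b) it is positive on a set of measure at most $\eta^3$. Thus
\begin{equation}\label{eq:lossbound}
N^2\Delta(f_n)\leq\Gamma/6+C\eta+o(1).
\end{equation}
Since the sequence was arbitrary, this bound is uniform over allowed paths.

\emph{Lower bound: the probability.} Let $K$ be of type 1, and let $K^-$ be $K$ without its last cell. An allowed path has $k=N\int_K\rho+O(1)$ switches in $K^-$. Take a closed walk that attains $\gamma_{ij}$ and cut it into \emph{runs}, a new run starting at each entry where an alternation is completed. The runs start alternately in regime $i$ and in regime $j$, and no run visits both.

Suppose that, at the left end of $K$, the chain is in the first state of a run of regime $j$. We require it to go around the walk, completing one run during each of the first $k$ pieces of some allowed path, and then to stay put until the end of $K^-$. Within a run, every sojourn except the first must last at most $\epsilon/N$ if it is in regime $i$ or $j$, and at most $1/n$ otherwise. The first sojourn fills the rest of the piece.

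Let these $k$ runs contain $k_1$ entries in regimes $i,j$ and $k_2$ other entries. Then
\[
(1-3\alpha)k_1+(3-3\alpha)k_2=\gamma_{ij}k+O(1).
\]
The jump times are a volume-preserving linear function of the $k$ switching times and the lengths of the constrained sojourns. By \eqref{eq:area}, they range over a set of volume at least $(c\epsilon/N)^{k_1}n^{-k_2}$. Their density on this set is at least $(cn^{\alpha})^{k_1+k_2}e^{-qn^{\alpha}t}$. As $\epsilon/N=n^{-1/3+o(1)}$, the required behavior has probability at least
\[
n^{-\gamma_{ij}k/3-o(N)}=\exp\Big(-\omega_n\Big[\frac13\int_K(\gamma_{ij}^2g)^{1/3}\,\dd s+o(1)\Big]\Big).
\]

The complement of the intervals $K^-$ consists of a bounded number of intervals, each of length at least $c/N$. On each of them $f_n$ is determined by the past, and together they contain at most $C\eta N+O(1)$ pieces. There we use Lemma~\ref{lem:follow} to follow $f_n$ and to reach the state needed for the next $K^-$. By the Markov property, all requirements hold together with probability at least
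\[
\exp\big(-\omega_n[\Gamma/3+C\eta+o(1)]\big).
\]
On this event $J_n$ differs from an allowed path for a total time $O(N/n)=o(N^{-2})$. The loss is Lipschitz in $L^1$, so \eqref{eq:lossbound} also holds for $J_n$. We conclude that
\[
\log Z_n\geq-\omega_n\,[\Gamma/3+\Gamma/6+C\eta+o(1)].
\]
Letting $\eta\downarrow0$ finishes the proof.
\end{proof}

Two thirds of the correction pay for the jumps, and one third pays for missing the optimal parameter. The proof also shows what the environment does when the rare event occurs.

\begin{corollary}\label{co:jumps}
Consider a network with $0\leq\alpha<1/3$ and $q_{ee'}>0$ for all $e\neq e'$. Suppose that the minimum in \eqref{eq:Gamma} is attained by exactly one control $u$, and that $u$ has no triple ties. Let $k_n(s)$ be the number of jumps of $J_n$ in $[0,s]$. Then, conditionally on $\cA_n$ and in probability, $J_n\to u$ in $\cU$ and
\[
\frac{k_n(s)}{(n/\log n)^{1/3}}\longrightarrow k_\infty(s):=\int_{S(u)\cap[0,s]}\Big(\frac{g(\xi)}{1-3\alpha}\Big)^{1/3}\dd\xi\qquad\text{for every }s\in[0,t].
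\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, \eqref{eq:energytail} and Lemma~\ref{lem:poisson}, the conditional probability of $\{\cH_n\geq\Gamma/2+\eta\}$ tends to zero for each $\eta>0$. So it suffices to prove both limits for deterministic trajectories with $\limsup\cH_n\leq\Gamma/2$. These converge to $u$ by \eqref{eq:liminf} and uniqueness.

All prices equal $\gamma=1-3\alpha$, and each jump is charged at least $\gamma$. Let $|z|<1$. Apply Proposition~\ref{pr:loss}(b) with $\theta_K=(1+z)\gamma$ before time $s$ and $\theta_K=\gamma$ after it. This gives
\[
\liminf_{n\to\infty}\Big[\cH_n+\frac{z\gamma k_n(s)}{3N}\Big]\geq\frac\Gamma2+\frac{\gamma}{2}\big((1+z)^{2/3}-1\big)k_\infty(s).
\]
Hence $\liminf zk_n(s)/N\geq\frac32((1+z)^{2/3}-1)k_\infty(s)$. Divide by $|z|$ and let $z\to0$ from both sides.
\end{proof}

The last result of this section quantifies how hard it is to approach an extreme attainable parameter.

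\begin{corollary}\label{co:edge}
Let $\alpha=0$. Consider a switched system for which $\Gamma>0$ and the minimum in \eqref{eq:Gamma} is attained by a control with no triple ties. Then, as $\varepsilon\downarrow0$,
\[
\log\PP\big(U(\phi_t(J))\leq I+\varepsilon\big)\sim-\sqrt{\frac{\Gamma^3}{24\,\varepsilon}}\;\log\frac1\varepsilon.
\]
\end{corollary}
\begin{proof}
Now $Z_n$ is defined and monotone for real $n$, so Theorem~\ref{thm:main} gives $\log Z_{\theta n}/\omega_n\to-\frac12\Gamma\theta^{1/3}$ for each $\theta>0$. The derivative of this limit at $\theta=1$ is $-\Gamma/6$. By Chernoff bounds, $N^2\Delta(J)\to\Gamma/6$ in probability under the measure $Z_n^{-1}e^{-n\Delta(J)}\dd\PP$. For $\eta\in(0,1)$ and large $n$ it follows that
\[
\PP\Big(\Delta(J)\leq\frac{(1+\eta)\Gamma}{6N^2}\Big)\geq\frac12Z_ne^{(1-\eta)\Gamma\omega_n/6}.
\]
Markov's inequality gives $\PP(\Delta(J)\leq\Gamma/(6N^2))\leq Z_ne^{\Gamma\omega_n/6}$. If $\varepsilon=\Gamma/(6N^2)$, then $\Gamma\omega_n/3\sim\sqrt{\Gamma^3/(24\varepsilon)}\,\log(1/\varepsilon)$. The claim follows on letting $\eta\downarrow0$.
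\end{proof}

\section{Examples: unscaled background chains}\label{sec:unscaled}
In this section $\alpha=0$. The first example explains why the new term has not appeared in the study of single queues.

\begin{example}\label{ex:single}
In the queue of \cite{JMDW}, regime $i$ has arrival rate $\lambda_i$ and work rate $\mu_i$, and jobs arriving in it have exponential requirements with parameter $\kappa_i$. We take these numbers to be positive and the triples to be distinct. This queue is a network with one station for each regime of arrival \cite{JMDWnet}. For a path $f$, the Poisson parameter of the total number of jobs is
\[
\bar\phi_t(f)=\int_0^t\lambda_{f(s)}\exp\Big(-\kappa_{f(s)}\int_s^t\mu_{f(\xi)}\,\dd\xi\Big)\dd s.
\]
We claim that the largest attainable parameter is
\begin{equation}\label{eq:aplus}
a_+=\min_{\eta>0}\Big[\eta t+\int_0^\infty\max_i\frac{(\lambda_ie^{-\kappa_iz}-\eta)_+}{\mu_i}\,\dd z\Big],
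\end{equation}
and that it is attained by a path.

Put $\psi_i(z)=(\lambda_ie^{-\kappa_iz}-\eta)/\mu_i$ and use $z=\int_s^t\mu_f$ as the new time variable. If $f$ uses regime $i(z)$ at $z\in[0,z_0]$, then
\[
t=\int_0^{z_0}\frac{\dd z}{\mu_{i(z)}},\qquad \bar\phi_t(f)-\eta t=\int_0^{z_0}\psi_{i(z)}(z)\,\dd z.
\]
So the bracket in \eqref{eq:aplus} is an upper bound for all paths, and by density for all controls.

Conversely, let $0<\eta<\max_i\lambda_i$. Let $z_0$ be the zero of $\max_i\psi_i$, and let $i(z)$ maximize $\psi_i(z)$. The $\psi_i$ are distinct analytic functions, so $i(z)$ has finitely many pieces on $[0,z_0]$. By dominated convergence, the duration $\int_0^{z_0}\dd z/\mu_{i(z)}$ is continuous in $\eta$. It tends to $\infty$ as $\eta\downarrow0$ and to $0$ as $\eta\uparrow\max_i\lambda_i$. For some $\eta$ it equals $t$, and the corresponding path attains the upper bound. This proves the claim.

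For $a>a_+$, this path is optimal for the event that there are at least $na$ jobs. Lemma~\ref{lem:follow} gives $Z_n\geq n^{-C}$. So this event has probability $n^{O(1)}e^{-n\ell(a_+;a)}$, and $\Gamma=0$.
\end{example}

A second station is enough to change the answer.

\begin{example}\label{ex:tandem}
Take two stations and two regimes. Station 1 serves each job at rate $1$. In regime 1, jobs arrive at station 1 at rate $n$, and served jobs leave. In regime 2 there are no arrivals, and served jobs move to station 2, where they stay. We consider $\cA_n=\{M_{n,2}(t)\geq na\}$, where $a$ exceeds the largest attainable parameter $a_+$ of station 2. The optimal controls are those that maximize $x_2(t)$.

With $w=u_1$ we have $\dot x_1=w-x_1$ and $\dot x_2=(1-w)x_1$. Therefore
\[
x_2(t)=\int_0^tx_1(1-x_1)\,\dd s-\frac12x_1(t)^2.
\]
This is strictly concave in $w$. Hence the optimal control is unique and is characterized by the maximum principle. Put $b=a/a_+-1$. The costate is $b\,(\pi,1)$, where $\dot\pi=\pi-(1-w)$ and $\pi(t)=0$, and $\sigma=b(\pi-x_1)$.

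Suppose first that $t\leq\log4$. Take $w=1$ before $t/2$ and $w=0$ afterwards. Then $x_1,\pi\leq\frac12$, so $\dot\pi-\dot x_1=\pi+x_1-1\leq0$. Also $\pi=x_1$ at $t/2$. So this path is optimal, and Lemma~\ref{lem:follow} shows that the correction is polynomially bounded.

Now let $t>\log4$, and take
\[
w=1\text{ on }[0,\log2],\qquad w=\tfrac12\text{ on }(\log2,t-\log2),\qquad w=0\text{ on }[t-\log2,t].
\]
On the middle interval $x_1=\pi=\frac12$. On the first interval $\pi-x_1=e^{s}/4+e^{-s}-1\geq0$. On the last one $x_1-\pi$ is the same function of $t-s$. So this control is optimal, and $a_+=\frac14(t+1-\log4)$. A direct computation gives
\[
[F_2,F_1]=(1,\,x_1-1),\qquad\chi_{12}=b(1+\pi-x_1),\qquad\chi_{21}=b(1-\pi+x_1).
\]
The mixing set is the middle interval, where $\chi_{12}=\chi_{21}=b$. Theorem~\ref{thm:main} yields
\begin{equation}\label{eq:tandem}
\log\PP(\cA_n)+n\ell(a_+;a)\sim-\frac{\gamma_{12}^{2/3}}{4}\,(t-\log4)\Big(\frac a{a_+}-1\Big)^{1/3}n^{1/3}(\log n)^{2/3}.
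\end{equation}
For a two-state chain, $\gamma_{12}=1$. In that case Corollary~\ref{co:jumps} shows that, given $\cA_n$, the chain makes about $\frac12(bn/\log n)^{1/3}$ jumps per unit of time in the middle interval.

This behavior does not depend on the special choice of rates. Let the rates of the two regimes converge to those above. Any limit of optimal controls is optimal, so it is the control just found. By Lemma~\ref{lem:structure}(c), we have $\Gamma>0$ for all rates in a neighborhood. In particular, asymptotics with a polynomial prefactor fail on a non-empty open set of two-station networks in which all rates are positive.
\end{example}

It is observed in \cite{JMDW} that very different background processes may share a rate function. The second-order term can separate them.

\begin{example}
Keep the network of Example~\ref{ex:tandem}, with $t>\log4$. If the regime durations are Erlang with $k_1$ and $k_2$ phases, then the chain moves around a single cycle. So \eqref{eq:tandem} holds with $\gamma_{12}=(k_1+k_2)/2$, whatever the mean durations are.

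Alternatively, add a third regime in which nothing happens, so that $F_3=0$, and let a three-state chain move cyclically through regimes $1,2,3$. Using regime 3 only shortens the horizon, which strictly lowers the best value of $x_2(t)$. The optimal control is therefore unchanged. Along it, $\max\{h_1,h_2\}=b/4>0=h_3$, so there are no triple ties. Now \eqref{eq:tandem} holds with $\gamma_{12}=(1+1+3)/2=5/2$.
\end{example}

\section{Examples: scaled background chains}\label{sec:scaled}
By \eqref{eq:reduction} and Corollary~\ref{co:crude}, the decay rate $I$ is the same for all $\alpha\in[0,1)$. The second-order term has a transition inside this range.

\begin{proposition}\label{pr:fast}
Let $1/3<\alpha<1$, and let $\bar u$ be the constant control given by the stationary probabilities of the regimes. If $\bar u$ is not optimal, then $cn^{\alpha}\leq-\log Z_n\leq Cn^{\alpha}$ for large $n$.
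\end{proposition}
\begin{proof}
The upper bound is Corollary~\ref{co:crude}. For the lower bound, note that $\Delta\geq c$ on a neighborhood of $\bar u$. For a sufficiently fine partition of $[0,t]$ and a small $\eta$, this neighborhood contains every control whose averages over the partition intervals are within $\eta$ of $\bar u$.

For a finite irreducible chain and any initial state, the occupation fractions over $[0,T]$ deviate from the stationary probabilities by more than $\eta$ with probability at most $Ce^{-cT}$ (see \cite{Lezaud}). Hence $Z_n\leq e^{-cn}+Ce^{-cn^{\alpha}}$.
\end{proof}

\begin{example}
Take the network of Example~\ref{ex:tandem} with $t>\log4$ and a two-state chain. For $0\leq\alpha<1/3$, formula \eqref{eq:tandem} holds with $\gamma_{12}=1-3\alpha$. Speeding up the chain leaves the order of the correction unchanged and multiplies its constant by $(1-3\alpha)^{2/3}$. The optimal control is not constant, so for $1/3<\alpha<1$ the correction is of order $n^{\alpha}$ by Proposition~\ref{pr:fast}. Thus, for large $n$, increasing $\alpha$ makes the overflow more likely below $1/3$ and less likely between $1/3$ and $1$.
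\end{example}

\section{Discussion and concluding remarks}\label{sec:discussion}
The attainable parameters determine the exponential decay rate of rare events in a slowly modulated network. The next term depends on how the best parameter is attained. If this requires mixing two regimes, in the sense that $\Gamma>0$, then for $\alpha<1/3$ the term is of order $n^{1/3}(\log n)^{2/3}$. In the absence of triple ties, its constant depends on the transition graph of the chain but not on the values of the transition rates.

Several questions are not settled here. With triple ties on a set of positive measure we only have the bounds \eqref{eq:general}. In that case the order in which three regimes are visited should matter, and we do not claim that a limit exists. When $\Gamma=0$ and no path is optimal, as may happen for chattering controls, we do not identify the order of the correction. We have not determined the constant for $1/3<\alpha<1$ or the behavior at $\alpha=1/3$. Finally, our results concern a fixed time $t$, and the corresponding statement for the stationary distribution remains to be proved.

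\appendix
\section{Transient number of jobs in the network}\label{app:jobs}
Given $J_n$, jobs arrive according to Poisson processes and move independently. By the marking theorem, the coordinates of $M_n(t)$ are conditionally independent Poisson variables. Their means, divided by $n$, solve $\dot x=F(J_n)(x)$ with $x(0)=0$.

Put $U_k(z)=\inf_{a\in A_k}\ell(z;a)$. For $z>0$ the infimum is attained at the point of $A_k$ nearest to $z$, and $U_k$ is $C^1$ on $(0,\infty)$. If $0\in A_k$, then $U_k$ vanishes near $0$, and we extend it by $0$. Otherwise $U_k(z)\to\infty$ as $z\downarrow0$. We then modify it near $0$, where it exceeds $I+1$, and extend it to a $C^1$ function on $\R$ that still exceeds $I+1$ on the modified set. This is the modification of $U$ used in Section~\ref{sec:model}.

\begin{lemma}\label{lem:poisson}
For $0\leq\alpha<1$ we have $\PP(\cA_n\mid J_n)\leq e^{-nI-n\min\{\Delta(J_n),1\}}$, and \eqref{eq:reduction} holds.
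\end{lemma}
\begin{proof}
Let $\Pi$ be Poisson with mean $nz$. For the unmodified $U_k$, the Chernoff bound gives $\PP(\Pi/n\in A_k)\leq e^{-nU_k(z)}$. This proves the first claim.

Next we show that $\PP(\Pi/n\in A_k)\geq cn^{-1/2}e^{-nU_k(z)}$ for large $n$, uniformly over bounded $z\geq0$ with $U_k(z)\leq I+1$. If $0\in A_k$ and $z$ is near $0$, then the probability is at least $\frac12$ by Markov's inequality. In the other cases, $z$ and its nearest point $a\in A_k$ lie in a compact subset of $(0,\infty)$. Choose an integer $m$ with $m/n\in A_k$ and $|m/n-a|\leq1/n$. Stirling's bound gives
\[
\PP(\Pi=m)\geq\frac{e^{-n\ell(z;m/n)}}{e\sqrt m}\geq cn^{-1/2}e^{-n\ell(z;a)}.
\]
Taking products over $k$ and then expectations, we obtain
\[
cn^{-r/2}(Z_n-e^{-n})\leq e^{nI}\,\PP(\cA_n)\leq Z_n+e^{-n}.
\]
Since $Z_n=e^{-o(n)}$ by Corollary~\ref{co:crude}, this proves \eqref{eq:reduction}.
\end{proof}

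\section{Comparison of controls}\label{app:controls}
We use the following standard consequences of Gronwall's inequality and the Arzel\`a--Ascoli theorem. All trajectories $x_u$ stay in one compact set. The $x$-derivatives of $\Phi_u$ of each order are locally bounded, uniformly in $u$. If $u_n\to u$ in $\cU$, then $x_{u_n}$, $\Phi_{u_n}$ and $\partial_x\Phi_{u_n}$ converge locally uniformly. The loss is continuous on $\cU$, and $|\Delta(u)-\Delta(v)|\leq C\|u-v\|_{L^1}$.

For a pair of controls $(u,v)$, define
\[
\zeta=-\int_0^1\nabla U\big((1-\xi)\phi_t(u)+\xi\phi_t(v)\big)\,\dd\xi,\qquad P(s,x)=\zeta\cdot\Phi_u(s,x).
\]
For a differential operator $X$ with smooth coefficients, put
\[
\{X\}(s)=\big(XP(s,\cdot)\big)(x_v(s)).
\]
This function is bounded and Lipschitz in $s$, uniformly in $(u,v)$.

\begin{lemma}\label{lem:first}
For every pair $(u,v)$ we have
\begin{align}
\frac{\dd}{\dd s}\{X\}&=\{[F(u),X]\}+\{(F(v)-F(u))X\}\quad\text{a.e.},\label{eq:derivative}\\
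\Delta(u)-\Delta(v)&=\int_0^t\{F(v)-F(u)\}\,\dd s.\label{eq:difference}
\end{align}
If $X$ is a vector field and both controls converge to the same limit, then $\{X\}$ converges uniformly to the function $\langle X\rangle$ of that limit. Moreover, $\frac{\dd}{\dd s}\langle X\rangle=\langle[F(u),X]\rangle$. If $u$ is optimal, then almost everywhere $u_i>0$ implies $h_i=\max_kh_k$.
\end{lemma}
\begin{proof}
The function $P$ is constant along solutions for the control $u$, so $\partial_sP=-F(u)P$ for almost every $s$. The chain rule gives $\frac{\dd}{\dd s}\{X\}=\{F(v)X-XF(u)\}$, which is \eqref{eq:derivative}. For the identity operator, the increment of $\{X\}$ over $[0,t]$ is
\[
\zeta\cdot(\phi_t(v)-\phi_t(u))=\Delta(u)-\Delta(v).
\]
This gives \eqref{eq:difference}. The convergence follows from the facts listed above, and the derivative of $\langle X\rangle$ is the case $v=u$ of \eqref{eq:derivative}.

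If $u$ is optimal, take $v=u+\xi(u'-u)$ in \eqref{eq:difference}, divide by $\xi$ and let $\xi\downarrow0$. We get $\int_0^t\sum_i(u_i'-u_i)h_i\,\dd s\leq0$ for all $u'\in\cU$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:second}
Let $u$ be optimal, and let $K$ range over finitely many compact $(i,j)$-intervals with disjoint interiors, where the pair may depend on $K$. Let the controls $u_n$ and $v_n$ converge to $u$, agree outside these intervals and use only regimes $i$ and $j$ on $K$. On each $K$, suppose that
\[
\dot Y_n=y_n,\qquad\dot y_n=v_{n,i}-u_{n,i},\qquad\|y_n\|_\infty=O(N^{-1}),\qquad\|Y_n\|_\infty=O(N^{-2}).
\]
At each end of $K$, suppose that $y_n=0$ and that either $Y_n=0$ or $\langle[F_j,F_i]\rangle=0$. Then, with $\beta$ and $\chi_{ji}$ computed for $u$,
\[
\Delta(u_n)-\Delta(v_n)=\sum_K\int_K\Big[(\beta u_{n,i}-\chi_{ji})Y_n-\frac12\beta y_n^2\Big]\dd s+o(N^{-2}).
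\]
\end{lemma}
\begin{proof}
We use the braces of the pair $(u_n,v_n)$ and drop the index of $y_n$ and $Y_n$. Put $D=F_i-F_j$ and $B=[F_j,F_i]$. On $K$ we have $[F(u_n),D]=B$, and \eqref{eq:derivative} reads
\[
\frac{\dd}{\dd s}\{X\}=\{[F(u_n),X]\}+\dot y\,\{DX\}.
\]
The contribution of $K$ to \eqref{eq:difference} is
\[
\int_K\dot y\{D\}=-\int_Ky\{B\}-\int_Ky\dot y\{D^2\}.
\]
Integrating each term by parts, we get
\begin{align*}
-\int_Ky\{B\}&=\int_KY\{[F(u_n),B]\}+\int_KY\dot y\{DB\}+o(N^{-2}),\\
-\int_Ky\dot y\{D^2\}&=\frac12\int_Ky^2\{BD+DB\}+\frac12\int_Ky^2\dot y\{D^3\}.
\end{align*}
The error in the first line consists of the boundary values of $Y\{B\}$. One more integration by parts gives
\[
\int_KY\dot y\{DB\}=-\int_Ky^2\{DB\}+O(N^{-3}),\qquad\int_Ky^2\dot y\{D^3\}=O(N^{-3}).
\]
Hence $K$ contributes
\[
\int_KY\{[F(u_n),B]\}-\frac12\int_Ky^2\{[D,B]\}+o(N^{-2}).
\]
Only vector fields remain, so by Lemma~\ref{lem:first} we may replace $\{\cdot\}$ by $\langle\cdot\rangle$. Finally, $\langle[D,B]\rangle=\beta$ and $\langle[F_j,B]\rangle=-\chi_{ji}$, while $F(u_n)=F_j+u_{n,i}D$.
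\end{proof}

\begin{lemma}\label{lem:cubature}
Let $W\subset[0,t]$ be a union of $m$ disjoint intervals, with total length $|W|$, and let $\tau\in(0,1]$. Any control $u$ can be replaced on $W$ by a path with at most $2d^2(|W|/\tau+m)$ pieces, in such a way that the loss changes by at most $C|W|\tau^2$. The constant depends only on the switched system and on $t$. As $\tau\downarrow0$, the modified control converges to $u$.
\end{lemma}
\begin{proof}
Cut $W$ into at most $|W|/\tau+m$ cells of length at most $\tau$. Consider one cell, say $[0,l]$, and put $\nu(s)=\int_0^su$. We construct a path with the same values of $\nu_i(l)$ and $\int_0^l\nu_i\,\dd\nu_j$ for all $i$ and $j$.

Fix $k$ with $\nu_k(l)>0$, and let $\hat\nu$ be the curve in $\R^{d-1}$ obtained by deleting coordinate $k$. By Carath\'eodory's theorem, the barycenter $\nu_k(l)^{-1}\int\hat\nu\,\dd\nu_k$ is a convex combination of $d$ points of this curve, with weights $\theta_1,\dots,\theta_d$. Run through $\hat\nu$ at unit $\ell^1$-speed. At each of these points, insert a piece of regime $k$ whose length is $\nu_k(l)$ times the corresponding weight.

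This defines a control on the same cell with the same increments. The integrals with $i,j\neq k$ are unchanged, because they do not depend on the parametrization. The integrals $\int\nu_i\,\dd\nu_k$ with $i\neq k$ are unchanged by construction, and the others by integration by parts. Repeat the operation for each $k$. Every step creates at most $d$ pieces and splits at most $d$ earlier ones. The result is a path with at most $2d^2$ pieces.

For a coordinate function $\varphi$ and a solution started at $x$, iterating the integral equation gives
\[
\varphi(x(l))=\varphi(x)+\sum_i\nu_i(l)\,F_i\varphi(x)+\sum_{i,j}\Big(\int_0^l\nu_i\,\dd\nu_j\Big)F_iF_j\varphi(x)+O(l^3),
\]
uniformly over controls and over $x$ in compact sets. So the replacement on one cell changes $\phi_t$, and hence the loss, by at most $Cl^3$. Summing over the cells proves the estimate. Weak convergence holds because the integrals of the control over the cells are preserved.
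\end{proof}

\section{Properties of the background chain}\label{app:chain}
In this section $0\leq\alpha<1$ and $n\geq2$.

\begin{lemma}\label{lem:follow}
Let $f$ be a path with $k$ pieces on an interval $W\subset[0,t]$ of length at least $1/n$, and let $e,e'\in\cE$. Start $J_n$ in $e$ at the left end of $W$. With probability at least $n^{-Ck}e^{-qn^{\alpha}|W|}$, the chain is in $e'$ at the right end and its regime differs from $f$ for a total time of at most $4k/n$. The constant $C$ depends only on the transition rates of $J$.
\end{lemma}
\begin{proof}
Divide $W$ into equal slots with length between $1/n$ and $2/n$. Call a slot exceptional if it is the first one, the last one, or its closure contains a switch of $f$. There are at most $2k$ exceptional slots. In each of them we prescribe the final state. This state is $e'$ for the last slot, and otherwise a state of the regime that $f$ uses immediately after the slot. In all other slots we forbid jumps.

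By irreducibility, the transition probabilities of $J$ over a time $T\leq2$ are at least $cT^{|\cE|}$. Each exceptional slot therefore contributes a factor of at least $n^{-C}$. The other slots together contribute at least $e^{-qn^{\alpha}|W|}$.
\end{proof}

\begin{corollary}\label{co:crude}
For every switched system, $0\leq-\log Z_n\leq C(\omega_n+n^{\alpha})$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:cubature} to an optimal control, with $W=[0,t]$ and $\tau=1/N$. This gives a path with $O(N)$ pieces and loss $O(N^{-2})$. By Lemma~\ref{lem:follow}, we have $\Delta(J_n)\leq C(N^{-2}+N/n)$ with probability at least $n^{-CN}e^{-qn^{\alpha}t}$.
\end{proof}

\end{document}
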